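# Exact Step-Size Conditions and Convergence Rates of the Distributed Gradient Method for Smooth Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine which step-sizes make the distributed gradient method converge, and how fast it converges. The agents of a connected network minimize the average of convex costs with Lipschitz continuous and bounded gradients. For every network, we give a necessary and sufficient condition on a nonnegative step-size sequence for the iterates to converge on all such problems. For nonincreasing step-sizes, the condition is $\sum\alpha_k=\infty$ and $\sum\alpha_k^3<\infty$. Without it, the iterates can escape to infinity or oscillate forever. We also find the worst-case optimality gap of the last iterate and of the running average, up to absolute constants, for every network and every sufficiently small nonincreasing step-size sequence. It follows that nonincreasing step-sizes can attain a regular rate $\varepsilon_k$ if and only if $\sum(k\varepsilon_k)^{-3}<\infty$. In particular, they cannot attain $O(1/k^{2/3})$. The theorem of Jakovetić, Xavier, and Moura that asserts this rate fails on a fixed problem in three variables.**

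***Keywords*— Distributed optimization, Gradient methods, Step-size conditions, Last iterate, Lower bounds.**

## I. INTRODUCTION

A network of $N$ agents is to minimize $f=\frac1N\sum_i f_i$, where the convex cost $f_i$ is private to agent $i$ and only neighbors can communicate. The basic algorithm for this task is the distributed gradient method of Nedić and Ozdaglar [1]. Once its mixing weights are fixed, the only design choice is the step-size sequence $\alpha_k$. This paper asks what each choice delivers.

The standard answer comes from nonsmooth optimization. The iterates converge if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ [2], and steps of order $1/\sqrt k$ give the rate $O(\log k/\sqrt k)$, e.g., [3]. Jakovetić, Xavier, and Moura [4] saw that smooth costs permit longer steps. For costs with Lipschitz continuous and bounded gradients, they stated that $\alpha_k=c/(k+1)^{1/3}$ gives the rate $O(1/k^{2/3})$ for a weighted running average. The exponent matches a lower bound for power-law steps [5]. These steps are not square summable. To our knowledge, it has remained open whether the iterates converge under them, which condition should replace square summability, and what the worst-case gap is for a general sequence on a general network.

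**Main contribution.** Theorem 1 characterizes the nonnegative step-size sequences under which the iterates always converge. For nonincreasing sequences, square summability is replaced by cube summability, which is also necessary. Theorem 2 shows that, for small nonincreasing steps, the worst-case gap is within absolute constants of
$$\frac{R^2+LG^2\omega^2\sum_{t<k}\alpha_t^3}{\sum_{t<k}\alpha_t},$$
for both the last iterate and the running average. Here $L$, $G$, and $R$ bound the smoothness, the gradients, and the initial distance, and $\omega$ is an explicit network parameter. Corollary 3 then identifies the rates that a single nonincreasing sequence can attain. The exponent $2/3$ of [4] stands, but the rate $O(1/k^{2/3})$ does not.

One mechanism drives the counterexamples. The local gradients need not vanish at a solution, so the agents stay about $\alpha_k$ apart. A cost that behaves like $u^2/v$ turns a spread of order $\alpha_k$ in $u$ into a force of order $\alpha_k^2$ on $v$. This force has the same sign at every agent, so mixing cannot cancel it. The whole network drifts by order $\alpha_k^3$ per iteration.

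The closest earlier work is [4], which uses the inexact oracle of [6] to show that disagreement enters the analysis quadratically. Our Lemma 5 refines that idea. Under bounded gradients, the sufficiency of cube summability is a short step from it; the same condition appears as a sufficient one for random reshuffling [7]. Reference [8] obtains the rate $k^{-2/3}$ for averaged iterates, with a constant step tuned to the horizon and with gradients bounded only at a solution. Lower bounds for constant-step local methods are in [9]. Square summability can be dropped if one only wants to approach a bounded solution set [10], or if $f$ is strongly convex [11]. Reference [12] proves the last-iterate rate $O(\log k/\sqrt k)$ for nonsmooth costs. Our last-iterate argument modifies the penalty function of [13].

Three other lines of work are related in spirit. Disagreement was observed to favor flat regions in [14]. Smooth convex counterexamples for other algorithms are built in [15]. A logarithmic price for not knowing the horizon is proved in [16] for the centralized subgradient method.

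**Paper organization.** Section II sets up the model and the algorithm. Section III states the results, Section IV proves them, and Section V concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $A^+$ for the pseudo-inverse, and $J=\frac1N\mathbf 1\mathbf 1^\top$. Matrices of size $N\times N$ act blockwise on stacked vectors $y=(y_1,\dots,y_N)$. For such vectors, $\overline y=\frac1N\sum_i y_i$ is the mean and $\widetilde y=(I-J)y$ is the disagreement. We put $\langle y,z\rangle=\frac1N\sum_i y_i^\top z_i$ and $\|y\|_N=\langle y,y\rangle^{1/2}$. The symbols $O$ and $\Theta$ refer to $k\to\infty$.

## II. MODEL AND DISTRIBUTED GRADIENT ALGORITHM

### A. Optimization and network models

The agents minimize $f(x)=\frac1N\sum_{i=1}^Nf_i(x)$ over $x\in\mathbb R^d$.

**Assumption 1 (Costs)**

(a) Each $f_i$ is convex, and $f$ attains its minimum $f^\star$.

(b) Each $\nabla f_i$ is $L$-Lipschitz.

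(c) Each $\nabla f_i$ has norm at most $G$ everywhere.

Let $\mathcal F$ be the class of problems, in any dimension, that satisfy Assumption 1 for some $L$ and $G$. For $L,G,R>0$, the subclass $\mathcal F(L,G,R)$ has the given constants and a solution with $\|x^\star\|\le R$.

**Assumption 2 (Network)** There are $N\ge2$ agents. The weight matrix $W$ is symmetric and stochastic, its off-diagonal entries vanish outside the links, and $\mu:=\|W-J\|<1$.

Put $\gamma=1-\mu$, $\mathcal L=I-W$, and
$$\omega=\max_{b\in[-1,1]^N}\|\mathcal L^+b\|_N .$$
If $\lambda_2$ is the second largest eigenvalue of $W$, then $N^{-1/2}\le(1-\lambda_2)\,\omega\le1$. In particular, $\omega\le1/\gamma$.

### B. The algorithm and its worst case

Let $\nabla F(x)=(\nabla f_1(x_1),\dots,\nabla f_N(x_N))$. Starting from $x(0)=0$, the method of [1] is
$$x(k+1)=Wx(k)-\alpha_k\nabla F(x(k)),\qquad \alpha_k\ge0. \tag{1}$$

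**Running averages.** Put $S_k=\sum_{t<k}\alpha_t$ and $T_k=\sum_{t<k}\alpha_t^3$. As in [4], let $x_{\rm ra}(k)=S_k^{-1}\sum_{t<k}\alpha_tx(t)$, with blocks $x_{i,\rm ra}(k)$.

**Worst-case gap.** For a stacked vector $x$, let $\operatorname{gap}(x)=\frac1N\sum_i(f(x_i)-f^\star)$. The gap of the worst agent lies between $\operatorname{gap}(x)$ and $N\operatorname{gap}(x)$. Define
$$\mathcal E_k^{\rm last}=\sup_{\mathcal F(L,G,R)}\operatorname{gap}(x(k)),\qquad \mathcal E_k^{\rm ra}=\sup_{\mathcal F(L,G,R)}\operatorname{gap}(x_{\rm ra}(k)).$$
A statement about $\mathcal E_k$ applies to each of the two.

## III. CONVERGENCE AND RATES: STATEMENT OF THE RESULTS

Assumption 2 holds throughout. The first result covers all nonnegative step-size sequences.

**Theorem 1** *The iterates $x_i(k)$ of (1) converge to a common solution on every problem in $\mathcal F$ if and only if*
$$\alpha_k\to0,\qquad \sum_k\alpha_k=\infty, \tag{2}$$
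*and, for every eigenvalue $\lambda\ne1$ of $W$ (with $0^0=1$),*
$$\sum_k\alpha_k\Big(\sum_{t<k}\lambda^{k-1-t}\alpha_t\Big)^2<\infty. \tag{3}$$
*Condition (3) follows from $\sum\alpha_k^3<\infty$, and is equivalent to it when $\alpha_k$ is nonincreasing. Under (2) and (3), convergence holds even without Assumption 1(c), and $\operatorname{gap}(x_{\rm ra}(k))=O(1/S_k)$.*

*If (2) holds and (3) fails, then $\mathcal F$ contains:*

*(a) a problem in $\mathbb R^2$ on which $\|x_i(k)\|\to\infty$ for all $i$;*

*(b) a problem in $\mathbb R^2$, with a compact solution set, on which every $x_i(k)$ is bounded and has no limit;*

*(c) a problem in $\mathbb R^3$ on which, for all $i$,*
$$\limsup_k S_k\big(f(x_{i,\rm ra}(k))-f^\star\big)=\limsup_k S_k\big(f(x_i(k))-f^\star\big)=\infty .$$

For $\alpha_k=c/(k+1)^\tau$, convergence on $\mathcal F$ therefore holds exactly when $1/3<\tau\le1$. At $\tau=1/3$ we have $S_k=\Theta(k^{2/3})$. Thus (c) contradicts Theorem 1 of [4], which is asserted for every $d$, whenever $d\ge3$. Our example has $L=3$ whatever the value of $c$, so it covers the choice $c=1/(2L)$ made there.

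The proof in [4] replaces $\sum_{t<k}(t+1)^{-3\tau}$ by $k^{1-3\tau}$ on the way to its equation (9). This loses a logarithm at $\tau=1/3$. The next two results show that, in the worst case, the whole logarithm is needed.

**Theorem 2** *There are absolute constants $C_1,C_2>0$ with the following property. Let $\alpha_k$ be nonincreasing, and suppose that*
$$\alpha_0\le\frac{\gamma^2}{8\sqrt N}\min\Big\{\frac1L,\frac RG\Big\},\qquad S_k\ge\max\Big\{\frac1L,\frac RG\Big\}. \tag{4}$$
*Then*
$$C_1\,\frac{R^2+LG^2\omega^2T_k}{S_k}\le\mathcal E_k\le C_2\,\frac{R^2+LG^2\omega^2T_k}{S_k}.$$
*The lower bound holds already for $d=2$.*

Hölder's inequality gives $T_k\ge S_k^3/k^2$. So for a large known horizon $k$, the best gap among these sequences has order $(\sqrt L\,G\omega R^2/k)^{2/3}$, and a constant step attains it. Letting the step decay gains at most a constant factor. When one sequence must serve all $k$, the answer changes.

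**Corollary 3** *(a) If $\alpha_k$ is nonincreasing and satisfies (2), then $\mathcal E_k=\Theta((1+T_k)/S_k)$.*

*(b) Let $\varepsilon_k>0$ tend to zero, with $k\varepsilon_k$ nondecreasing. Some nonincreasing step-size sequence achieves $\mathcal E_k=O(\varepsilon_k)$ if and only if $\sum_{k\ge1}(k\varepsilon_k)^{-3}<\infty$.*

In particular, the steps of [4] give $\mathcal E_k=\Theta(\log k/k^{2/3})$. The rate $(\log k)^\theta/k^{2/3}$ is attainable by nonincreasing steps exactly when $\theta>1/3$.

## IV. CONVERGENCE AND RATES: PROOFS

Subsection IV-A estimates the disagreement, and Subsection IV-B bounds the optimality gap. Subsection IV-C introduces the costs behind the lower bounds. The last two subsections prove the results.

Replacing $f_i(x)$ by $(L/G^2)f_i(Gx/L)$ turns $(L,G,R,\alpha_k)$ into $(1,1,LR/G,L\alpha_k)$ and multiplies all gaps by $L/G^2$. We use this rescaling to normalize constants.

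### A. Disagreement estimates

For a sequence $y(t)$ of stacked vectors, define
$$(\mathcal Cy)(k)=\sum_{t<k}\alpha_tW^{k-1-t}(I-J)y(t),\qquad [y]_k=\Big(\sum_{t<k}\alpha_t\|y(t)\|_N^2\Big)^{1/2}.$$
A fixed vector is treated as a constant sequence. Unwinding (1) gives $\widetilde x=-\mathcal C\nabla F(x)$. Expanding in eigenvectors of $W$ shows that (3) means $[\mathcal Cb]_\infty<\infty$ for every fixed $b$.

We will twice use the following fact. Suppose $r(k+1)=Wr(k)+\zeta(k)$ for $t\le k<n$, with all vectors of mean zero. If $\rho\ge\|r(t)\|_N+\sum_{k=t}^{n-1}\|\zeta(k)\|_N$, then
$$\max_{t\le k\le n}\|r(k)\|_N\le\rho,\qquad \sum_{k=t}^n\|r(k)\|_N^2\le\rho^2/\gamma. \tag{5}$$
Indeed, $W$ contracts such vectors by the factor $\mu$. This gives the first bound and also $\sum_k\|r(k)\|_N\le\rho/\gamma$.

**Lemma 4** *Let $\alpha_{\max}=\sup_k\alpha_k<\infty$.*

*(a) $[\mathcal Cy]_k\le(\alpha_{\max}/\gamma)[y]_k$.*

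*(b) Under Assumption 1(c), $\|\widetilde x(k)\|\le\sqrt NG\alpha_{\max}/\gamma$. If also $\alpha_k\to0$, then $\widetilde x(k)\to0$.*

*(c) If $\alpha_k$ is nonincreasing and $\overline b=0$, then*
$$\Big|[\mathcal Cb]_k-\|\mathcal L^+b\|_N\sqrt{T_k}\Big|\le2(\alpha_0/\gamma)^{3/2}\|b\|_N .$$

*Proof:* We have
$$\sqrt{\alpha_k}\,\|(\mathcal Cy)(k)\|_N\le\alpha_{\max}\sum_{t<k}\mu^{k-1-t}\sqrt{\alpha_t}\,\|y(t)\|_N .$$
Young's convolution inequality gives (a). Part (b) follows from $\|\widetilde x(k+1)\|\le\mu\|\widetilde x(k)\|+\sqrt NG\alpha_k$.

For (c), let $r(k)=(\mathcal Cb)(k)-\alpha_k\mathcal L^+b$. Since $W\mathcal L^+b=\mathcal L^+b-b$,
$$r(k+1)=Wr(k)+(\alpha_k-\alpha_{k+1})\mathcal L^+b,\qquad r(0)=-\alpha_0\mathcal L^+b .$$
Apply (5) with $\rho=2\alpha_0\|b\|_N/\gamma$. It gives $[r]_k^2\le4(\alpha_0/\gamma)^3\|b\|_N^2$, and the triangle inequality finishes the proof. ■

### B. Upper bounds on the optimality gap

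Here $L=1$, and Assumption 1(c) is not used. Fix a solution $x^\star$ and let $b_i=\nabla f_i(x^\star)$, so that $\overline b=0$. Define
$$H(x)=\frac1N\sum_i\big(f_i(x_i)-f_i(x^\star)-b_i^\top(x_i-x^\star)\big).$$
This function is convex and nonnegative, and it vanishes at $\mathbf 1x^\star$. Its gradient with respect to $\langle\cdot,\cdot\rangle$ is $\nabla H=\nabla F-b$, which is $1$-Lipschitz. The standard inequalities for smooth convex functions [17, Thm. 2.1.5] give
$$\|\nabla H(x)\|_N^2\le2H(x),\qquad \langle\nabla H(x),x-\mathbf 1x^\star\rangle\ge H(x)+\tfrac12\|\nabla H(x)\|_N^2. \tag{6}$$
The first inequality and smoothness yield $2H(x+z)\le(\sqrt{2H(x)}+\|z\|_N)^2$. Hence $\sqrt{2H}$ is $1$-Lipschitz.

Now $f(x_j)-f^\star=H(\mathbf 1x_j)\le2H(x)+\|x-\mathbf 1x_j\|_N^2$. Averaging over $j$ gives
$$\operatorname{gap}(x(k))\le\Delta_k:=2H(x(k))+2\|\widetilde x(k)\|_N^2 . \tag{7}$$
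We write $g(k)=\nabla H(x(k))$. The mean evolves by $\overline x(k+1)=\overline x(k)-\alpha_k\overline g(k)$.

**Lemma 5** *Suppose $\alpha_t\le\gamma/8$ for $t\ge k_0$, and let $\xi=\widetilde x(k_0)+(\mathcal Cb)(k_0)$. Then, for $k>k_0$,*
$$\sum_{t=k_0}^{k-1}\alpha_t\Delta_t\le\|\overline x(k_0)-x^\star\|^2+2\|\xi\|_N^2+16[\mathcal Cb]_k^2 .$$

*Proof:* By (6),
$$\overline g^\top(\overline x-x^\star)=\langle g,x-\mathbf 1x^\star\rangle-\langle g,\widetilde x\rangle\ge H(x)+\tfrac14\|g\|_N^2-\|\widetilde x\|_N^2 .$$
Since $\|\overline g\|\le\|g\|_N$ and $\alpha_t\le1/8$, we get, for $t\ge k_0$,
$$\|\overline x(t+1)-x^\star\|^2\le\|\overline x(t)-x^\star\|^2-\alpha_t\Delta_t-\tfrac38\alpha_t\|g(t)\|_N^2+4\alpha_t\|\widetilde x(t)\|_N^2. \tag{8}$$

Let $\mathcal C'$ and $[\cdot]'$ denote $\mathcal C$ and $[\cdot]_k$ with the steps before $k_0$ set to zero. For $t\ge k_0$,
$$\widetilde x(t)=W^{t-k_0}\xi-(\mathcal Cb)(t)-(\mathcal C'g)(t).$$
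Lemma 4(a) gives $[\widetilde x]'\le\|\xi\|_N/\sqrt8+[\mathcal Cb]_k+[g]'/8$. Therefore
$$4([\widetilde x]')^2\le2\|\xi\|_N^2+16[\mathcal Cb]_k^2+\tfrac18([g]')^2 .$$
Sum (8) over $k_0\le t<k$ and insert this bound. ■

The next lemma shows that $\Delta_k$ is almost monotone. It transfers bounds from averages to the last iterate without a logarithmic loss.

**Lemma 6** *Suppose the steps are nonincreasing and $\alpha_t\le\gamma^2/8$. Then, with an absolute constant $C$,*
$$\Delta_n\le C\big(\Delta_t+\alpha_t^2\|\mathcal L^+b\|_N^2\big)\qquad\text{for all }n\ge t .$$

*Proof:* All norms in this proof are $\|\cdot\|_N$, and $t\le k\le n$. Let $a=-\mathcal L^+b$, and define
$$e(t)=0,\qquad e(k+1)=We(k)-(I-J)g(k),$$
$$y(k)=\mathbf 1\overline x(k)+\alpha_k(a+e(k)),\qquad r(k)=x(k)-y(k).$$
Since $Wa=a+b$, equation (1) gives $\widetilde x(k+1)=Wr(k)+\alpha_k(a+e(k+1))$. Equivalently,
$$r(k+1)=Wr(k)+(\alpha_k-\alpha_{k+1})(a+e(k+1)).$$
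Put
$$Y=\max_{t\le k\le n}\sqrt{2H(x(k))},\qquad B=\|a\|+Y/\gamma,\qquad\rho=\|r(t)\|+\alpha_tB .$$
By (6), $\|g(k)\|\le Y$, and so $\|a+e(k)\|\le B$. Thus (5) applies to $r$ with this $\rho$.

Consider the energy
$$E_k=2H(y(k))+\alpha_k\langle e(k),\mathcal Le(k)\rangle .$$
Let $z=g(k)+\mathcal Le(k)$ and $y'=y(k)-\alpha_kz$. Then
$$e(k+1)=e(k)-(I-J)z,\qquad y'=\mathbf 1\overline x(k+1)+\alpha_k(a+e(k+1)).$$
We use the smoothness of $H$, the bound $\|\nabla H(y(k))-g(k)\|\le\|r(k)\|$, and $\mathcal L\preceq(2-\gamma)I$. They give
$$\begin{aligned}2H(y')+\alpha_k\langle e(k+1),\mathcal Le(k+1)\rangle&\le E_k+\alpha_k\big(2\|r(k)\|\|z\|-(\gamma-\alpha_k)\|z\|^2\big)\\&\le E_k+2\alpha_k\|r(k)\|^2/\gamma .\end{aligned}$$
Next, $\|y(k+1)-y'\|\le(\alpha_k-\alpha_{k+1})B$. Replacing $\alpha_k$ by $\alpha_{k+1}$ can only reduce the quadratic term. Since $\sqrt{2H}$ is $1$-Lipschitz,
$$\sqrt{E_{k+1}}\le\sqrt{E_k+2\alpha_k\|r(k)\|^2/\gamma}+(\alpha_k-\alpha_{k+1})B .$$
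By (5), $\sum_k2\alpha_k\|r(k)\|^2/\gamma\le\rho^2/4$. Induction on $k$ therefore gives
$$\sqrt{E_k}\le\sqrt{E_t+\rho^2/4}+\alpha_tB\le\sqrt{2H(x(t))}+\tfrac32\rho ,$$
where we used $\sqrt{E_t}\le\sqrt{2H(x(t))}+\|r(t)\|$.

Since $\sqrt{2H(x(k))}\le\sqrt{E_k}+\rho$, we obtain $Y\le\sqrt{2H(x(t))}+\frac52\rho$. On the other hand, $\rho\le\|\widetilde x(t)\|+2\alpha_t\|a\|+Y/8$. Together these bound $Y$ and $\rho$ by an absolute multiple of $\sqrt{\Delta_t}+\alpha_t\|a\|$. Finally, $\|\widetilde x(n)\|\le\rho+\alpha_nB\le2\rho$, so $\Delta_n\le Y^2+8\rho^2$. ■

### C. Costs that turn disagreement into drift

Denote the coordinates of a point by $u,v$, and in $\mathbb R^3$ by $u,v,w$. We use costs
$$f_i=\phi+b_iu,\qquad b\in\mathbb R^N,\quad\overline b=0, \tag{9}$$
so that $f=\phi$. Let $p_i(k)=\partial_u\phi(x_i(k))$. The next lemma bounds $p$ from below.

**Lemma 7** *For the costs (9),*
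$$[\mathcal Cb]_k\le[\widetilde u]_k+(\alpha_{\max}/\gamma)[p]_k .$$
*Moreover, if $\|\widetilde u(t)\|\le\delta$ and $|p_i(t)|\ge c\min\{|u_i(t)|,\delta\}$ for all $i$, then $\|p(t)\|\ge c\|\widetilde u(t)\|$.*

*Proof:* The first claim follows from $\widetilde u=-\mathcal Cb-\mathcal Cp$ and Lemma 4(a). For the second,
$$\sum_i\min\{u_i^2,\delta^2\}\ge\min\{\|u\|^2,\delta^2\}\ge\|\widetilde u\|^2 .\qquad ■$$

Most of our choices of $\phi$ are multivariate Huber functions. For a compact convex set $K$ containing the origin, let
$$\phi_K(x)=\max_{y\in K}\big\{y^\top x-\tfrac12\|y\|^2\big\}.$$
This function is convex and nonnegative, and $\phi_K(0)=0$. Its gradient is the projection onto $K$, so it is bounded and $1$-Lipschitz. When $K$ lies below a parabola, a nonzero derivative in $u$ forces a push in $v$.

### D. Proof of Theorem 1

**Cubes.** By the Hölder and Young inequalities, the series (3) is at most $\gamma^{-2}\sum\alpha_k^3$. For nonincreasing steps, Lemma 4(c) gives the converse implication.

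**Sufficiency.** Rescale so that $L=1$. By (2), (3), and Lemma 5, $\sum\alpha_k\Delta_k<\infty$. Convexity and (7) give $\operatorname{gap}(x_{\rm ra}(k))=O(1/S_k)$.

In particular, $\sum\alpha_k\|\widetilde x(k)\|_N^2<\infty$. Inequality (8) holds for every solution $x^\star$, so $\|\overline x(k)-x^\star\|$ converges for every solution. Also $\liminf\Delta_k=0$, and $f(\overline x(k))-f^\star\le\Delta_k$. Hence the bounded sequence $\overline x(k)$ has a cluster point that is a solution, and it converges to that point.

Finally, (6) gives $\alpha_k\|g(k)\|_N^2\le\alpha_k\Delta_k\to0$. The inequality
$$\|\widetilde x(k+1)\|_N\le\mu\|\widetilde x(k)\|_N+\alpha_k\big(\|b\|_N+\|g(k)\|_N\big)$$
then shows that $\widetilde x(k)\to0$.

**Necessity of (2).** Take $f_i(x)=b_ix$ with $\overline b=0$ and $b\ne0$. Convergence to a common point forces $\alpha_kb=Wx(k)-x(k+1)\to0$. If $S_\infty<\infty$, give every agent the cost $\phi_{[-1,1]}(x-S_\infty-1)$. The iterates stay in $[-S_\infty,S_\infty]$ and cannot approach the solution.

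It remains to prove (a)–(c), which also give the necessity of (3). Assume that (2) holds and (3) fails. Choose an eigenvector $b\perp\mathbf 1$ with $[\mathcal Cb]_\infty=\infty$, and use the costs (9). By Lemma 4(b), $\widetilde x(k)\to0$. Lemma 7 then gives, for any $c>0$,
$$|p_i(k)|\ge c\min\{|u_i(k)|,1\}\ \text{ for all } i,k\quad\Longrightarrow\quad\sum_k\alpha_k\|p(k)\|_N^2=\infty. \tag{10}$$

**Part (a).** Let $K=\{(p,q):-1\le q\le-p^2\}$ and $\phi=\phi_K$. The origin is a solution. Every gradient $(p,q)$ of $\phi$ has $q\le-p^2$, so
$$\overline v(k+1)\ge\overline v(k)+\alpha_k\|p(k)\|_N^2 . \tag{11}$$
Let $(p,q)$ be the projection of $(u,v)$ onto $K$, and suppose $|p|<1$. The two constraints cannot both be active. The optimality conditions give $u=(1+2\nu)p$, where the multiplier $\nu\ge0$ is either $0$ or $v-q\le v+1$. Hence, for $M\ge0$,
$$|p|\ge\frac{\min\{|u|,1\}}{3+2M}\qquad\text{whenever }v\le M. \tag{12}$$
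This also holds when $|p|=1$. If $\overline v(k)$ were bounded above, (10)–(12) would give a contradiction. So $\overline v(k)\to\infty$, and $v_i(k)\to\infty$ for all $i$.

**Part (c).** We place weak, tilted walls in the path of this drift. Let $h=\phi_{[0,1]}$, so that $h(y)=0$ for $y\le0$, $0\le h'\le1$, and $h(y)\ge y-\frac12$. With $K$ as above, take
$$\phi(u,v,w)=\phi_K(u,v)+\sum_{j\ge1}s_j\,h(v-\theta_jw-c_j),$$
where $0<s_j\le2^{-j}$, $0<\theta_j\le1$, and $c_j\ge0$. This function and its partial sums are convex, with bounded and $3$-Lipschitz gradients. They attain their minimum $0$ at the origin.

We first claim that $\overline v(k)\to\infty$ when only finitely many walls are present. Let $\theta>0$ be the smallest $\theta_j$, and let
$$\sigma_k=\frac1N\sum_{i,j}s_j\,h'(v_i(k)-\theta_jw_i(k)-c_j)\ge0 .$$
Then
$$\overline v(k+1)\ge\overline v(k)+\alpha_k\|p(k)\|_N^2-\alpha_k\sigma_k,\qquad\overline w(k+1)\ge\overline w(k)+\theta\alpha_k\sigma_k .$$

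If $\sum\alpha_k\sigma_k<\infty$, then $\overline v(k)$ has a limit in $(-\infty,\infty]$. A finite limit contradicts (10) and (12).

If $\sum\alpha_k\sigma_k=\infty$, then $\overline w(k)\to\infty$, and $\sigma_k>0$ infinitely often. At those times $\overline v(k)\ge\theta\,\overline w(k)-o(1)$, and the next step lowers $\overline v$ by at most $\alpha_k$. At all other times $\overline v$ does not decrease. The claim follows in this case too.

We now choose the walls inductively. Fix $k_0$ such that $3\alpha_k\le\gamma$ for $k\ge k_0$. For those $k$, the map in (1) is a unit gradient step on the convex function $\frac12x^\top\mathcal Lx+\alpha_k\sum_if_i(x_i)$. The gradient of this function is $2$-Lipschitz, so the map is nonexpansive.

Suppose walls $1,\dots,j-1$ and the time $k_{j-1}$ have been chosen. Using the trajectory produced by these walls, make the following choices.

1. Take $c_j>|v_i(t)|+|w_i(t)|$ for all $i$ and all $t\le k_{j-1}$.
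2. Take $k_j>k_{j-1}$ such that $S_{k_j}\ge2^j$ and all $2N$ points $x_i(k_j)$, $x_{i,\rm ra}(k_j)$ have $v\ge c_j+j+2+2\sqrt N$. The claim, or part (a) when $j=1$, makes this possible.
3. Set $s_j=1/S_{k_j}$, and take $\theta_j\in(0,1]$ with $\theta_j|w|\le1$ at these $2N$ points.

Adding wall $j$ leaves the trajectory unchanged up to time $k_{j-1}$. It changes $\nabla F$ by at most $\sqrt{2N}s_j$. By nonexpansiveness, it moves each $x(t)$, $t\le k_j$, by at most $\sqrt{2N}s_jS_{k_j}=\sqrt{2N}$.

So $v-\theta_jw-c_j$ changes by at most $2\sqrt N$ at the $2N$ points, and remains at least $j+1$ there. Wall $j$ alone then contributes at least $j/S_{k_j}$ to $f-f^\star$ at each of them. Later walls do not change the trajectory up to time $k_j$. This proves (c).

**Part (b).** Let $\mathcal H$ be the set of even functions $\eta\in C^1[-1,1]$ with $\eta(0)=0$ and with $\frac13$-Lipschitz derivative. It is complete in the metric $\max|\eta'-\widehat\eta'|$. Its members satisfy $|\eta'(p)|\le|p|/3$ and $|\eta|\le1/6$. For $\eta\in\mathcal H$, take
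$$\phi(u,v)=\max_{|p|,|q|\le1}\Big\{pu+qv-p^2-\tfrac12q^2-3|q-\eta(p)|\Big\}.$$
The function $\frac12p^2+3|q-\eta(p)|$ is the maximum of the two convex functions $\frac12p^2\pm3(q-\eta(p))$. Hence $\phi$ is the conjugate of a $1$-strongly convex function. Its gradient is the unique maximizer $(p,q)$, which is $1$-Lipschitz in $(u,v)$ and jointly continuous in $(u,v,\eta)$. Since $\phi\ge|u|+|v|-5$, the solution set is nonempty and compact.

The one-sided derivatives of $3|q-\eta(p)|$ in $p$ have modulus at most $|p|$. Optimality in $p$ therefore shows that $p$ has the sign of $u$ and that
$$\min\{|u|/3,1\}\le|p|\le|u|. \tag{13}$$
Optimality in $q$ shows that
$$q\le\eta(p)\ \text{ if }v\le2,\qquad q\ge\eta(p)\ \text{ if }v\ge-2,\qquad q=\operatorname{sign}v\ \text{ if }|v|\ge5. \tag{14}$$

Recall that $\widetilde x(k)\to0$, and fix $\epsilon>0$. By (13), whenever $k$ is large and $|\overline u(k)|\ge\epsilon$, the mean $\overline u$ moves toward zero by at least a fixed multiple of $\alpha_k$. It never moves by more than $\alpha_k$. So (2) gives $\overline u(k)\to0$, and hence $p(k)\to0$. The last part of (14) keeps $\overline v(k)$ bounded. Thus the iterates are bounded for every $\eta$.

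For each $m$, the sets
$$U_m^\pm=\{\eta\in\mathcal H:\ \pm\overline v(k)>1\text{ for some }k\ge m\}$$
are open. We show that they are dense.

Suppose $\eta(p)=-p^2/6$ near zero and $\eta\notin U_m^+$. Then (14) gives $\overline v(k+1)\ge\overline v(k)+\alpha_k\|p(k)\|_N^2/6$ for large $k$. By (10) and (13), $\overline v(k)\to\infty$, a contradiction. So all such $\eta$ belong to $U_m^+$.

Given any $\eta\in\mathcal H$, define $\widehat\eta\in\mathcal H$ by
$$\widehat\eta'(p)=\min\big\{\eta'(p),\ (|p-\epsilon|-\epsilon)/3\big\},\qquad 0\le p\le1 .$$
It equals $-p^2/6$ on $[-\epsilon,\epsilon]$ and is within $2\epsilon/3$ of $\eta$. Thus $U_m^+$ is dense. The same argument with signs reversed shows that $U_m^-$ is dense.

By Baire's theorem, some $\eta$ lies in all the sets $U_m^\pm$. For this $\eta$, $\limsup v_i(k)\ge1$ and $\liminf v_i(k)\le-1$ for every $i$. ■

### E. Proofs of Theorem 2 and Corollary 3

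*Proof of Theorem 2:* Normalize $L=G=1$, and let $\delta=\frac18\min\{1,R\}$. By (4) and Lemma 4(b),
$$\alpha_0/\gamma\le\delta,\qquad(\alpha_0/\gamma)^3\le R^2/512,\qquad\|\widetilde x(t)\|\le\delta,\qquad S_k\ge\max\{1,R\}. \tag{15}$$

**Upper bound.** We use Nesterov's $\pi/2$ theorem [18]. It states that if $A\succeq0$ and the vectors $b_i$ satisfy $\|b_i\|\le1$, then
$$\sum_{i,j}A_{ij}b_i^\top b_j\le\frac\pi2\max_{\beta\in\{\pm1\}^N}\beta^\top A\beta .$$
Taking $A=(\mathcal L^+)^2$ and $b_i=\nabla f_i(x^\star)$ gives $\|\mathcal L^+b\|_N^2\le\frac\pi2\omega^2$. Lemma 5 with $k_0=0$, Lemma 4(c), and (15) now yield
$$\sum_{t<k}\alpha_t\Delta_t\le2R^2+16\pi\omega^2T_k .$$
By (7) and convexity, this bounds $S_k\operatorname{gap}(x_{\rm ra}(k))$. For the last iterate, apply Lemma 6 with $n=k$, multiply by $\alpha_t$, and sum over $t<k$. This gives
$$S_k\Delta_k\le C\Big(\sum_{t<k}\alpha_t\Delta_t+\frac\pi2\omega^2T_k\Big).$$

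**Lower bound from the initial distance.** Let $s=R/(2S_k)$, so that $s\le\frac12\min\{1,R\}$. Give every agent the scalar cost $\phi_{[-s,s]}(x-R)$. Then $x_i(t)=sS_t\le R/2$ for $t\le k$. Both gaps are at least
$$sR/2-s^2/2\ge R^2/(8S_k).$$
Put $V=\omega\sqrt{T_k}$. If $V\le R$, we are done. Assume from now on that $V>R$.

**Lower bound from the drift.** Let $b^\circ$ attain the maximum that defines $\omega$, and put $b=\frac14(I-J)b^\circ$. Then $|b_i|\le\frac12$, $\|b\|_N\le\frac14$, and $\|\mathcal L^+b\|_N=\omega/4$. Use the costs (9) with $\phi=\phi_K$, where now
$$K=\big\{(p,q):|p|\le\delta,\ -\delta\le q\le s-p^2/V\big\},\qquad s=\frac V{7200\,S_k}.$$
Since $V^2\le(\alpha_0/\gamma)^2S_k\le S_k^2$, we have $s\le1/7200$. So $K$ lies in the disc of radius $\frac12$. The origin is a solution, $f^\star=0$, and the problem belongs to $\mathcal F(1,1,R)$. The definition of $K$ gives
$$\overline v(t+1)\ge\overline v(t)+\alpha_t\|p(t)\|_N^2/V-s\alpha_t . \tag{16}$$

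Let $m$ be the first index with $S_m\ge S_k/2$. Then $S_k-S_m\ge\frac38S_k$. The steps are nonincreasing, so $T_m/S_m\ge T_k/S_k$, and hence $T_m\ge T_k/2$. By Lemma 4(c) and (15),
$$[\mathcal Cb]_m\ge\frac V{4\sqrt2}-\frac R{44}\ge\frac V7 .$$
We claim that
$$\overline v(t)\ge V/900-sS_k\qquad\text{for }m\le t\le k. \tag{17}$$

If $\overline v(t)>V$ for some $t<m$, the claim follows from (16). Otherwise, $v_i(t)\le V+\delta$ for all $i$ and all $t<m$. Consider the projection $(p,q)$ of such a point $(u,v)$ onto $K$. Since $\delta\le V/8$, the parabola does not meet the lower edge of $K$. If $|p|<\delta$, then $u=(1+2\nu/V)p$, where $\nu\ge0$ is either $0$ or $v-q\le V+2\delta\le\frac54V$. Thus $|p|\ge\frac14\min\{|u|,\delta\}$ in every case.

Lemma 7 now gives $[\mathcal Cb]_m\le(4+\frac18)[p]_m$, so $[p]_m\ge V/30$. Summing (16) proves (17).

Also, $\overline v(t)\ge-sS_k$ for all $t\le k$. Hence the mean $v$-coordinates of both $x(k)$ and $x_{\rm ra}(k)$ are at least
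$$\frac38\cdot\frac V{900}-sS_k=2sS_k .$$
Since $(0,s)\in K$, we have $\phi_K(u,v)\ge sv-s^2/2$. Both gaps are therefore at least
$$2s^2S_k-\frac{s^2}2\ge s^2S_k=\frac{V^2}{7200^2S_k}\ge\frac{R^2+\omega^2T_k}{2\cdot7200^2\,S_k}.\qquad ■$$

*Proof of Corollary 3:* Let the steps be nonincreasing with $S_k\to\infty$. Choose $L'\le L$ and $G'\le G$ so small that the first condition in (4) holds for $\mathcal F(L',G',R)$. Theorem 2, applied to this subclass, gives a constant $c>0$ such that
$$\mathcal E_k\ge c\,(1+T_k)/S_k\qquad\text{for all large }k. \tag{18}$$

For the upper bound in (a), normalize $L=G=1$ and fix $k_0$ with $\alpha_{k_0}\le\gamma^2/8$. Up to time $k_0$, the iterates are bounded uniformly over the class. Lemmas 4(c) and 5 give $\sum_{t<k}\alpha_t\Delta_t=O(1+T_k)$, again uniformly. This settles the running average. Averaging Lemma 6 over $k_0\le t<k$ with weights $\alpha_t$ settles the last iterate.

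For (b), first suppose that $\sum(k\varepsilon_k)^{-3}<\infty$, and take $\alpha_{k-1}=1/(k\varepsilon_k)$. These steps are nonincreasing, $T_k$ is bounded, and $S_k\ge k\alpha_{k-1}=1/\varepsilon_k$. Part (a) gives $\mathcal E_k=O(\varepsilon_k)$.

Conversely, suppose that $\mathcal E_k=O(\varepsilon_k)$. Then $S_k\to\infty$, since otherwise the cost $\phi_{[-s,s]}(x-R)$ with a small fixed $s$ keeps the gap away from zero. Put $\beta_t=\alpha_t/(1+T_{t+1})$. By (18),
$$\frac1{k\varepsilon_k}=O\Big(\frac{S_k}{k(1+T_k)}\Big)=O\Big(\frac1k\sum_{t<k}\beta_t\Big).$$
Hardy's inequality now finishes the proof:
$$\sum_{k\ge1}\Big(\frac1k\sum_{t<k}\beta_t\Big)^3\le\frac{27}8\sum_t\frac{T_{t+1}-T_t}{(1+T_{t+1})^3}\le\frac{27}8\int_0^\infty\frac{dy}{(1+y)^3}<\infty.\qquad ■$$

## V. CONCLUSION

We characterized the nonnegative step-sizes under which the distributed gradient method converges on all smooth convex problems with bounded gradients. For nonincreasing steps, the sum of their cubes governs both convergence and the worst-case optimality gap. This sum measures an actual drift of the network, so a sharper analysis cannot remove it. Two questions are not settled here: the exact gap for general nonmonotone steps, and whether the rate stated in [4] holds on each fixed problem when $d\le2$.
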